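# Bias and Stability Limits of the Circular-Leaky Adaptive Filter

Claude

*Autonomous unpublished manuscript*

**Abstract—** Nascimento and Sayed showed that their circular-leaky LMS algorithm is unbiased in the small step-size limit, and that it is stable under a sufficient step-size condition. This paper sharpens both results. For bounded, conditionally exciting regressors and independent sub-Gaussian noise, and with the true taps below an explicit threshold, we bound the steady-state distance between circular-leaky and LMS at a fixed step-size $\mu$. The bound needs no stationarity, mixing, or continuity of the leakage function, and it is exponentially small in $1/\mu$ when roundoff is $O(\mu)$. For stationary ergodic regressors, Gaussian noise, a smooth leakage ramp, and infinite precision, we find the exact leading term of the bias, which is nonzero whenever the true weight vector is. We also prove that the filter is bounded-input bounded-state stable if and only if $\mu(\alpha_0+\beta)<2$, where $\alpha_0$ is the leakage factor and $\beta$ bounds the squared regressor norm.

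**Index Terms—** Adaptive algorithm, bias, conditional excitation, finite precision, leakage, stability, weight drift.

## I. INTRODUCTION

Leakage is the usual protection against weight drift in the least-mean-squares (LMS) algorithm [3], [4]. A constant leakage factor keeps the weights bounded, but it pulls them away from their correct values. The circular-leaky algorithm of Nascimento and Sayed [1], [2] inspects one tap per iteration and shrinks it only if it exceeds a threshold. It is related to the switching-$\sigma$ modification of adaptive control [5], and it costs little more than LMS.

Two guarantees are given in [1]. The first [1, Th. 2] says that the filter is asymptotically unbiased and has the steady-state error of LMS. It is obtained by averaging, for stationary, uniformly mixing regressors and a differentiable leakage function. It does not say how small $\mu$ must be or how much bias remains at a given $\mu$. It also excludes the simple hard limiter, which is treated deterministically in [2]. The second guarantee [1, Th. 5] is a sufficient condition for stability, which its authors describe as conservative.

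Later work on constant step-size stochastic approximation gives the bias to first order in $\mu$ for smooth updates [6], [7]. It also gives scaling limits for nonsmooth updates [8] and Gaussian approximations with Berry–Esseen-type tail bounds [9]. These results work at polynomial scales in $\mu$, and we shall see that the effect of circular leakage lies below all such scales. Large deviations theory [10] does suggest that threshold crossings are exponentially rare, but its logarithmic asymptotics provide neither a bound at a given step-size nor the leading term of the bias.

The aim of this paper is to determine the size of the bias and the range of stable step-sizes. Our approach is to run circular-leaky and LMS on the same data. The difference between the two filters can gain energy only when the *LMS* tap is large, so the nonlinear problem reduces to a tail estimate for a linear filter. Table I lists the results.

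**TABLE I. Guarantees for circular-leaky**

| Property | Reference [1] | This paper |
|---|---|---|
| Regressors (bias analysis) | stationary, uniformly mixing | conditionally exciting |
| Leakage (bias analysis) | differentiable | may be discontinuous |
| Step-size (bias analysis) | sufficiently small | explicit range |
| Size of the bias | vanishes in the averaging limit | explicit exponential bound |
| Leading term of the bias | not given | exact (stationary, Gaussian, smooth case) |
| Stability condition | sufficient | necessary and sufficient |

Section II describes the model, and Section III gives two motivating examples. The stochastic and deterministic results are stated in Sections IV and V, and Section VI applies them to filter design. The longer proofs are in the appendices.

## II. MODEL AND ALGORITHMS

The measurements satisfy
$$y(k)=x_k^Tw_*+v(k),\qquad x_k\in\mathbb R^M,\qquad \|x_k\|^2\le\beta. \tag{1}$$
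Here $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Let $e_0,\dots,e_{M-1}$ be the basis vectors, and write $\bar k=k\bmod M$ and $W=\|w_*\|_\infty$.

*Circular-Leaky:* Fix $\alpha_0>0$ and $0<C_1\le C_2$. A leakage function is any measurable $\alpha:\mathbb R\to[0,\alpha_0]$ such that
$$\alpha(t)=0\ \text{ for }|t|<C_1,\qquad \alpha(t)=\alpha_0\ \text{ for }|t|>C_2. \tag{2}$$
This covers both the ramp of [1] and the hard limiter. With $t_k=e_{\bar k}^Tw_k$ denoting the inspected tap, the update is
$$w_{k+1}=w_k-\mu\alpha(t_k)t_ke_{\bar k}+\mu x_k\big(y(k)-x_k^Tw_k\big)+\delta_k. \tag{3}$$
The initial vector $w_0$ is deterministic. As in [1], the additive term $\delta_k$ models the roundoff errors.

*LMS:* The reference filter is driven by the same sequences:
$$w^o_{k+1}=w^o_k+\mu x_k\big(y(k)-x_k^Tw^o_k\big)+\delta_k,\qquad w_0^o=w_0. \tag{4}$$

We use the abbreviations
$$a=\mu\alpha_0,\qquad b=\mu\beta,\qquad \omega=1-\frac{a+b}{2},\qquad a_k=\mu\alpha(t_k),\qquad f(t)=t\alpha(t). \tag{5}$$

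The stochastic analysis rests on two assumptions. Divide time into blocks $\{nL,\dots,nL+L-1\}$, and call a block *good* if the sum of $x_ix_i^T$ over it is at least $\lambda I$.

**A1 (Conditional excitation).** There are $L\ge1$ and $\lambda>0$ such that, for all $n\ge0$,
$$\mathrm P(\text{block }n\text{ is good}\mid x_0,\dots,x_{nL-1})\ge\tfrac12. \tag{6}$$

**A2 (Noise).** The pairs $(v(k),\delta_k)$ are independent of one another and of the regressor sequence. For all $s\in\mathbb R$ and $h\in\mathbb R^M$,
$$\mathrm E\exp\big(sv(k)+h^T\delta_k\big)\le\exp\big(\tfrac12\sigma_v^2s^2+\tfrac12\sigma_\delta^2\|h\|^2\big), \tag{7}$$
where $\sigma_v>0$ and $\sigma_\delta\ge0$.

Assumption A1 is a form of Guo's conditional excitation condition [11]. It holds for deterministic persistently exciting inputs. It also holds for stationary, uniformly ($\phi$-) mixing regressors with $R=\mathrm E\,x_kx_k^T>0$, whatever the mixing rate. Indeed, the ergodic theorem gives $L_0$ and $\lambda>0$ such that a sum of $L_0$ consecutive terms is at least $\lambda I$ with probability at least $3/4$. Choosing $L_1$ with $\phi(L_1)\le1/4$ gives (6) with $L=L_0+L_1$.

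Assumption A2 holds for independent, bounded, zero-mean noise and roundoff, by Hoeffding's lemma [12]. The stochastic setting of [1] is therefore included.

## III. RESIDUAL BIAS AND HIDDEN DRIFT

### A. The Bias Need Not Vanish

Let $M=1$, $\delta_k=0$, $w_0=0$, and $w_*=W\in(0,C_1)$. Let $x_k=\pm1$ and $v(k)=\pm C_1$, with all signs independent and equiprobable. Suppose that $\alpha$ is continuous, and that it is positive and nondecreasing on $(C_1,\infty)$. Then
$$w_{k+1}=(1-\mu-a_k)w_k+\mu\big(W+x_kv(k)\big).$$
If $\mu+a\le1$, induction gives $w_k\ge W-C_1>-C_1$, so that $f(w_k)\ge0$.

Choose $h>0$ with $2h+f(C_1+2h)\le W/2$, and consider a step with $x_kv(k)=C_1$. If $w_k\le C_1+2h$, the weight increases by at least $\mu W/2$. Otherwise it stays above $C_1+h$, provided $\mu$ is small. Hence, for a constant $K$, a run of at most $K/\mu$ such steps ends with the weight at or above $C_1+h$. Since
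$$\mathrm Ew_{k+1}-W=(1-\mu)(\mathrm Ew_k-W)-\mu\mathrm Ef(w_k),$$
we obtain
$$\limsup_{k\to\infty}(\mathrm Ew_k-w_*)\le-f(C_1+h)\,2^{-K/\mu}<0.$$
Thus the unbiasedness in [1] must be read as a limit in $\mu$. Even for bounded noise, exponential decay in $1/\mu$ is the best that can hold in general.

### B. Large Weights Can Avoid the Leakage

For $M\ge2$, consider the travelling wave
$$e_j^Tw_k=c\sin\frac{\pi(j-k)}{M}. \tag{8}$$
The inspected tap is always zero, so no leakage is applied, however large $c>0$ is. Put $z_k=w_{k+1}-w_k$, $N=c\sqrt{M/2}$, and $\chi=2\sin(\pi/2M)\le\pi/M$. Summing the trigonometric products gives
$$\|w_k\|=N,\qquad \|z_k\|=\chi N,\qquad z_k^Tw_k=-\chi^2N^2/2. \tag{9}$$
The vector turns by only $\pi/M$ per step. Appendix D shows that small disturbances can sustain this motion. The mechanism is the familiar one by which a sequence of projections rotates a vector with little loss of norm (see, e.g., [16]).

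## IV. STOCHASTIC PERFORMANCE ANALYSIS

### A. Distance from LMS at a Fixed Step-Size

Define
$$\Delta_\mu=\omega^2C_1-W,\qquad \kappa=\frac{\omega^2\mu\lambda}{1+bL^2},$$
$$V=\frac{\mu\sigma_v^2}{2-b}+\frac{5L\sigma_\delta^2}{\kappa}+3\sqrt L\,\sigma_\delta\Delta_\mu,\qquad G=2a\left(\frac{C_1V}{\Delta_\mu}+\frac{V^2}{\omega^2\Delta_\mu^2}\right). \tag{10}$$
Here $\Delta_\mu$ is the margin between the true taps and the threshold, and $V$ controls the fluctuations of one LMS tap.

**Theorem 1 (Steady-State Distance from LMS):** *Assume A1 and A2, and let $\alpha$ be any leakage function (2). If $\mu(\alpha_0+\beta)<2$ and $\Delta_\mu>0$, then, for $m=1,2$,*
$$\limsup_{k\to\infty}\mathrm E\|w_k-w_k^o\|^m\le\frac{132L}{\kappa}\,G^{m/2}\exp\left(-\frac{\Delta_\mu^2}{2V}\right). \tag{11}$$
*Moreover, $\mathrm Ew_k^o\to w_*$, so the right-hand side also bounds $\limsup_k\|\mathrm Ew_k-w_*\|^m$.*

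*Proof:* See Appendix B. ∎

Suppose that $\Delta=C_1-W>0$, as in [1]. Both step-size conditions then hold for small $\mu$, and (11) has the following consequences as $\mu\to0$.

1. In infinite precision, $G=O(\mu^2)$ and $\Delta_\mu=\Delta-O(\mu)$. Hence, with $K$ independent of $\mu$,
$$\limsup_{k\to\infty}\|\mathrm Ew_k-w_*\|\le K\exp\left(-\frac{\Delta^2}{\mu\sigma_v^2}\right). \tag{12}$$
2. If $\sigma_\delta=O(\mu)$, which is the scaling of an averaging analysis, then $V=O(\mu)$. Both bounds in (11) are then $O(e^{-c/\mu})$ for some $c>0$.
3. If only $\sigma_\delta=o(\sqrt\mu)$, the bound with $m=2$ still tends to zero.

The root-mean-square output errors of the two filters differ by at most $(\beta\,\mathrm E\|w_k-w_k^o\|^2)^{1/2}$. In cases 1 and 2, any expansion of the steady-state LMS error in powers of $\mu$ therefore holds for circular-leaky to every order.

### B. The Exact Leading Term of the Bias

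We next show that the exponent in (12) cannot be improved. Call $\alpha$ a *smooth ramp* if it is even, is nondecreasing on $[0,\infty)$, has a Lipschitz derivative, and satisfies
$$\alpha(C_1+h)/h^2\to c_\alpha>0\qquad\text{as }h\downarrow0.$$
An example is the symmetric ramp made of two parabolic arcs of width $D=(C_2-C_1)/2$, for which $c_\alpha=\alpha_0/(2D^2)$.

For stationary regressors, A1 implies $R>0$. Let $\Gamma$ be the solution of
$$R\Gamma+\Gamma R=\mathrm E\big[\|x_k\|^2x_kx_k^T\big]. \tag{13}$$
For a matrix $Q$, define the vector $g(Q)$ by
$$g_j(Q)=\begin{cases}\operatorname{sgn}(w_{*,j})\exp(\Delta^2Q_{jj}/\sigma_v^2),&|w_{*,j}|=W,\\0,&\text{otherwise.}\end{cases} \tag{14}$$

**Theorem 2 (Exact Asymptotic Bias):** *Let $\{x_k\}$ be stationary and ergodic and satisfy A1. Let $v(k)$ be iid $\mathcal N(0,\sigma_v^2)$ and independent of $\{x_k\}$, and let $\delta_k=0$. If $\alpha$ is a smooth ramp and $0<W<C_1$, then*
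$$\mathrm Ew_k-w_*=-\frac{c_\alpha C_1(\mu\sigma_v^2)^{5/2}}{4\sqrt\pi\,M\Delta^3}\exp\left(-\frac{\Delta^2}{\mu\sigma_v^2}\right)\big[R^{-1}g(\Gamma)+\varepsilon_{k,\mu}\big], \tag{15}$$
*where $\lim_{\mu\to0}\limsup_{k\to\infty}\|\varepsilon_{k,\mu}\|=0$.*

*Proof:* See Appendix C. ∎

The leading term is nonzero, since $g(\Gamma)\ne0$. Its exponent depends on the margin and the noise power, but not on the input spectrum, the filter length, or $\alpha_0$. The regressors need not be independent, so tapped delay lines are allowed.

## V. DETERMINISTIC PERFORMANCE ANALYSIS: STABILITY

We now drop A1, A2, and the restriction on $w_*$. The sequences in (3) are arbitrary, subject to
$$\|x_k\|^2\le\beta,\qquad |y(k)|\le Y,\qquad \|\delta_k\|_\infty\le\epsilon. \tag{16}$$
Under (1), we may take $Y=\sqrt\beta\|w_*\|+\sup_k|v(k)|$. The filter is *bounded-input bounded-state (BIBS) stable* if $\{w_k\}$ is bounded for all $w_0$, all finite $Y$ and $\epsilon$, and all sequences satisfying (16).

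Let $B_*$ be the supremum of $\limsup_k\|w_k\|$ over all $w_0$ and all sequences satisfying (16). Define
$$\tau=\frac{M}{\mu\alpha_0}+\mu\beta M^2. \tag{17}$$

**Theorem 3 (Stability Region and Worst-Case Weights):** *Let $\alpha$ be any leakage function (2), and let $\mu,\beta>0$.*

*a) For every $M$, the filter is BIBS stable if and only if $\mu(\alpha_0+\beta)<2$.*

*b) In that case, for all $k\ge0$,*
$$\|w_{k+M}\|\le\max\left\{B,\ \Big(1-\frac{\omega M}{72\tau}\Big)^{1/2}\|w_k\|\right\}, \tag{18}$$
*and hence $B_*\le B$, where*
$$B=2\sqrt M\,C_2+\frac{12\sqrt{\mu\tau}\,Y+300\,\tau\sqrt M\,\epsilon}{\omega}. \tag{19}$$

*c) If $\mu(\alpha_0+\beta)\le1$ and $\alpha_0\le M\beta$, then*
$$B_*\ge\frac1{40}\Big(\sqrt M\,C_1+\sqrt{\mu\tau}\,Y+\tau\sqrt M\,\epsilon\Big). \tag{20}$$

*Proof:* See Appendix D. ∎

In the range of part c) we have $\omega\ge1/2$. If, say, $C_2\le2C_1$, then (19) and (20) determine $B_*$ up to a numerical constant, simultaneously in all parameters. The lower bound refers to the whole class (16). A particular rounding rule or regressor structure may behave better.

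## VI. FILTER DESIGN

Given a bound on $W$, first choose $\mu$ and $\alpha_0$ with $\mu(\alpha_0+\beta)<2$. Next choose $C_1>W/\omega^2$ large enough for (11) to meet the bias specification. One may take $C_2=C_1$, since Theorems 1 and 3 allow the hard limiter. Finally, (19) gives a sufficient steady-state range for the weight registers.

As an example, take a two-tap delay line driven by independent equiprobable signs. Given the past, the two regressors of a block of length two are orthogonal with probability $1/2$. Thus A1 holds with $L=\lambda=2$, and $\beta=2$. Let
$$\mu=1/32,\quad \alpha_0=1/2,\quad W=0.5,\quad C_1=0.75,\quad \sigma_v=0.1,\quad \sigma_\delta=2^{-16}.$$
Then $\Delta_\mu\approx0.1926$, $\kappa\approx0.0462$, and $V\approx1.74\times10^{-4}$. Within the noise model A2, (11) bounds the bias by $10^{-44}$.

## VII. CONCLUDING REMARKS

We replaced the averaging guarantee for circular-leaky by an explicit bound at a fixed step-size, and we showed that its infinite-precision exponent is attained. We also found the exact stability region, which does not depend on the filter length.

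The leading constant of the bias was obtained only under the assumptions of Theorem 2. For the hard limiter, for non-Gaussian noise, or with roundoff, Theorem 1 gives an upper bound, and we have not determined the exact leading term.

## APPENDIX A: ENERGY AND EXCITATION LEMMAS

Assume $a+b<2$. Write $u_k=\sqrt\mu\,x_k$, $A_k=I-u_ku_k^T$, and $\Phi_{k,i}=A_{k-1}\cdots A_i$, with $\Phi_{k,k}=I$. The first lemma is an energy relation in the spirit of [13]. The second adapts the classical block argument for persistently excited LMS [14].

**Lemma 1 (Energy Relation):** *Let $\|u\|^2\le b$, $0\le a'\le a$, $\nu\in\mathbb R$, and $e_j^Td=t-r$. Put*
$$p=u^Td-\nu,\qquad s=pu+a'te_j,\qquad q=p^2+a't^2.$$
*Then*
$$\|d-s\|^2\le\|d\|^2-2\omega q-2p\nu+2a'tr, \tag{A.1}$$
$$\|d-s\|^2\le\|d\|^2-\omega\|s\|^2-2\omega^2q-2p\nu+2a'tr. \tag{A.2}$$

*Proof:* We have $d^Ts=q+p\nu-a'tr$. The Cauchy–Schwarz inequality gives $\|s\|^2\le(a+b)q=2(1-\omega)q$, and (A.1) follows. It also gives $(1+\omega)\|s\|^2\le2(1-\omega^2)q$, and (A.2) follows. ∎

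Let $n(i,k)$ be the number of blocks contained in $[i,k)$. Let $\rho_{i,k}$ be $1-\kappa$ raised to the number of good blocks among them. Note that $0<\kappa<1$, since A1 forces $\lambda\le L\beta$.

**Lemma 2 (Contraction on Good Blocks):** *Suppose that $F_i\ge0$ and that, for $i\ge i_0$,*
$$\|d_{i+1}\|^2\le\|d_i\|^2-\omega\|d_{i+1}-d_i\|^2-2\omega^2(u_i^Td_i)^2+F_i. \tag{A.3}$$
*Then*
$$\|d_k\|^2\le\rho_{i_0,k}\|d_{i_0}\|^2+\sum_{i=i_0}^{k-1}\rho_{i+1,k}F_i. \tag{A.4}$$
*In particular, $\|\Phi_{k,i}\|^2\le\rho_{i,k}$.*

*Proof:* On a good block starting at time $l$, put $S=\sum\|d_{i+1}-d_i\|^2$ and $P=\sum(u_i^Td_i)^2$. Since $\|d_i-d_l\|^2\le(i-l)S$,
$$\mu\lambda\|d_l\|^2\le\sum(u_i^Td_l)^2\le2P+bL^2S.$$
Thus $\omega S+2\omega^2P\ge\kappa\|d_l\|^2$, and
$$\|d_{l+L}\|^2\le(1-\kappa)\|d_l\|^2+\sum F_i.$$
At all other times use $\|d_{i+1}\|^2\le\|d_i\|^2+F_i$. Iteration gives (A.4). The last claim follows from (A.2) with $a'=\nu=0$. ∎

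**Lemma 3 (Memory of the Filter):** *Assume A1, and let $0<\gamma\le1$.*

*a) We have*
$$\mathrm E[\rho_{i,k}^\gamma\mid x_0,\dots,x_{i-1}]\le\Big(1-\frac{\gamma\kappa}2\Big)^{n(i,k)},\qquad \sum_{i=1}^k\Big(1-\frac{\gamma\kappa}2\Big)^{n(i,k)}\le\frac{3L}{\gamma\kappa}. \tag{A.5}$$

*b) Let each $Z_i\ge0$ be a function of $x_0,\dots,x_i$ and of variables independent of the regressor sequence. If $\sup_i\mathrm EZ_i<\infty$, then*
$$\limsup_k\mathrm E\sum_{i<k}\rho_{i+1,k}^\gamma Z_i\le\frac{3L}{\gamma\kappa}\limsup_i\mathrm EZ_i. \tag{A.6}$$

*c) There are nonnegative integer variables $T_k$, depending only on the regressors, such that*
$$\sum_{i=1}^k\rho_{i,k}\le L\Big(T_k+\frac5\kappa\Big),\qquad \mathrm P(T_k>n)\le9e^{-n/8}. \tag{A.7}$$

*Proof:* We have $(1-\kappa)^\gamma\le1-\gamma\kappa$. Conditioning block by block gives the first inequality in (A.5). For fixed $k$, the count $n(i,k)$ takes each positive value at most $L$ times, and the value zero at most $2L$ times. This gives the second inequality.

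Part b) follows from a), because the contribution of any fixed finite set of indices $i$ tends to zero.

For c), let $S_n$ be the number of good blocks among the last $n$ blocks completed by time $k$. By (6) and the martingale form of Hoeffding's inequality [12], $\mathrm P(S_n<n/4)\le e^{-n/8}$. Let $T_k$ be the least nonnegative integer such that $S_n\ge n/4$ whenever $T_k\le n\le\lfloor k/L\rfloor$. A union bound gives the tail estimate. Finally,
$$\sum_{i=1}^k\rho_{i,k}\le L+L\sum_{n}(1-\kappa)^{S_n}\le L\Big(1+T_k+\frac4\kappa\Big).\qquad∎$$

## APPENDIX B: PROOF OF THEOREM 1

*Step 1: Comparison with LMS.* Let $d_k=w_k-w_k^o$ and $r_k=e_{\bar k}^Tw_k^o$. The noise and roundoff cancel when (4) is subtracted from (3):
$$d_{k+1}=A_kd_k-a_kt_ke_{\bar k},\qquad d_0=0.$$
Apply (A.2) with $\nu=0$. The terms containing $a_k$ add up to at most
$$2a_k|t_k|\big(|r_k|-\omega^2|t_k|\big).$$
This can be positive only if $C_1\le|t_k|<|r_k|/\omega^2$. Hence (A.3) holds with
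$$F_k=2a\,\xi_k\big(C_1+\xi_k/\omega^2\big),\qquad \xi_k=(|r_k|-\omega^2C_1)_+.$$
Note that $F_k$ depends on the LMS filter alone. By Lemma 2, for $m=1,2$,
$$\|d_k\|^m\le\sum_{i<k}\rho_{i+1,k}^{m/2}F_i^{m/2}. \tag{B.1}$$

Put $\theta=\Delta_\mu/V$. Both $z$ and $z^2$ are at most $e^z$ for $z\ge0$, and $F_k=0$ when $\xi_k=0$. Therefore
$$F_k^{m/2}\le G^{m/2}\exp\big(\theta(|r_k|-\omega^2C_1)\big). \tag{B.2}$$

*Step 2: The tail of an LMS tap.* We have
$$w_k^o-w_*=\Phi_{k,0}(w_0-w_*)+\sum_{i<k}\Phi_{k,i+1}\big(\mu x_iv(i)+\delta_i\big). \tag{B.3}$$
Let $h_k$ be the norm of the first term. It is at most $\|w_0-w_*\|$, and it tends to zero in mean by Lemmas 2 and 3. The sum has zero mean by A2. Hence $\mathrm Ew_k^o\to w_*$.

Since $(2-b)u_iu_i^T\le I-A_i^2$, telescoping gives
$$\sum_{i<k}\Phi_{k,i+1}u_iu_i^T\Phi_{k,i+1}^T\le\frac{I}{2-b}.$$
Condition on the regressor sequence, denoted by $x$. By A2 and (A.7), each entry of the sum in (B.3) is sub-Gaussian, with variance parameter at most
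$$\frac{\mu\sigma_v^2}{2-b}+\sigma_\delta^2L\Big(T_k+\frac5\kappa\Big)\le V+\sigma_\delta^2LT_k.$$
The last term of $V$ ensures that $\theta^2\sigma_\delta^2L\le1/9$. Using $e^{|z|}\le e^z+e^{-z}$, we obtain
$$\mathrm E\big[e^{\theta(|r_k|-\omega^2C_1)}\mid x\big]\le2\,e^{-\theta\Delta_\mu+\theta^2V/2}\,e^{\theta h_k}\,e^{T_k/16}.$$
By (A.7), the variables $e^{T_k/16}$ are uniformly integrable, and their means are at most $1+9e^{1/16}<11$. The factor $e^{\theta h_k}$ is bounded and tends to one in probability. Thus (B.2) gives
$$\limsup_k\mathrm EF_k^{m/2}\le22\,G^{m/2}e^{-\Delta_\mu^2/(2V)}.$$

*Step 3: Conclusion.* Apply (A.6) with $\gamma=m/2\ge1/2$ to (B.1). This gives (11). ∎

## APPENDIX C: PROOF OF THEOREM 2

In this appendix $\mu$ is small, and $K$ and $c$ denote positive constants independent of $\mu$ and of time. Put
$$\psi=\mu^{1/2}e^{-\Delta^2/(\mu\sigma_v^2)},\qquad \xi(t)=(|t|-C_1)_+.$$
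For a smooth ramp, $f'$ is Lipschitz, vanishes on $[-C_1,C_1]$, and satisfies $0\le f'\le\alpha_1$ for some $\alpha_1\ge\alpha_0$. Consequently,
$$|f(r)|\le K\xi(r)^2,\qquad |f(t)-f(r)|\le K\xi(r)|t-r|+K|t-r|^2. \tag{C.1}$$
We use Appendix A with $a=\mu\alpha_1$. The resulting $\kappa$ is still at least $c\mu$.

The LMS filter does not appear in the statement, so we are free to change its initial condition. We draw $w_0^o$ from $\mathcal N(w_*,\tfrac12\mu\sigma_v^2I)$, independently of everything else. Define $d_k$ and $r_k$ as in Appendix B.

*Step 1: The LMS covariance.* Given $x$, the vector $w_k^o$ is Gaussian with mean $w_*$. Write its covariance as $\tfrac12\mu\sigma_v^2(I+\mu Q_k)$. Then
$$Q_{k+1}=A_kQ_kA_k+\mu\|x_k\|^2x_kx_k^T,\qquad Q_0=0.$$
If $b\le1$, then $A_k^2\le I-\mu x_kx_k^T$, and induction gives $0\le Q_k\le\beta I$.

Define also
$$H_{k,j}=\mu\sum_{i<k,\ \bar i=j}\Phi_{k,i+1}.$$
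We claim that
$$\lim_{\mu\to0}\limsup_k\mathrm E\Big(\|Q_k-\Gamma\|+\|H_{k,j}-R^{-1}/M\|\Big)=0. \tag{C.2}$$

This follows by finite-horizon averaging (cf. [15]). Each of $Q_k$ and $H_{k,j}$ is a sum over $i<k$ of terms of norm at most $K\mu\rho_{i+1,k}^{1/2}$. Fix $T$, and let $n=\lfloor T/\mu\rfloor$. By (A.5), the terms with $i<k-n$ contribute at most $Ke^{-cT}$ in mean.

By stationarity, the sum of the remaining terms has the law of $X_n$, where
$$X_{i+1}=X_i+\mu(U_i-\mathcal L_iX_i)+O(\mu^2),\qquad X_0=0.$$
The coefficients are as follows.

- For $Q_k$, we have $U_i=\|x_i\|^2x_ix_i^T$ and $\mathcal L_iX=x_ix_i^TX+Xx_ix_i^T$.
- For $H_{k,j}$, we have $\mathcal L_iX=x_ix_i^TX$. The matrix $U_i$ equals $I$ on one of the $M$ residue classes and is zero elsewhere.

Let $U$ and $\mathcal L$ be the time averages of these coefficients. The ergodic theorem gives
$$\mu\max_{l\le n}\Big\|\sum_{i<l}(\mathcal L_i-\mathcal L)\Big\|\to0\quad\text{almost surely},$$
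and likewise for $U_i$. For $i\le n$, the $X_i$ are uniformly bounded and have increments $O(\mu)$. Summation by parts and Gronwall's inequality therefore give
$$X_n\to\int_0^Te^{-t\mathcal L}U\,dt$$
almost surely, and hence in mean. Letting $T\to\infty$ proves (C.2).

*Step 2: The leakage evaluated along LMS.* Let $\zeta$ be standard normal with density $\varphi$. For $m>0$, as $s\to0$,
$$\mathrm E(s\zeta-\Delta)_+^m=s^m\varphi(\Delta/s)\int_0^\infty h^me^{-h\Delta/s-h^2/2}\,dh\sim\frac{m!\,s^{2m+1}}{\Delta^{m+1}}\varphi(\Delta/s). \tag{C.3}$$
We use this with $s^2=\tfrac12\mu\sigma_v^2(1+\mu(Q_k)_{jj})$ and $j=\bar k$. Since $Q_k$ is bounded,
$$\frac{\Delta^2}{2s^2}=\frac{\Delta^2}{\mu\sigma_v^2}-\frac{\Delta^2(Q_k)_{jj}}{\sigma_v^2}+O(\mu)$$
uniformly in $k$ and $x$.

The distance from $w_{*,j}$ to either threshold $\pm C_1$ is at least $\Delta$. Because $W>0$, equality holds only when $|w_{*,j}|=W$ and the threshold has the sign of $w_{*,j}$. All other tails are exponentially smaller. In particular,
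$$\mathrm E[\xi(r_k)^m\mid x]\le K\mu^m\psi,\qquad m=2,3,4. \tag{C.4}$$

For every $\eta>0$ there is a $K_\eta$ such that
$$|f(t)-c_\alpha C_1\operatorname{sgn}(t)\xi(t)^2|\le\eta\,\xi(t)^2+K_\eta\,\xi(t)^3.$$
Combining this with (C.3) and (C.4) gives, uniformly in $k$ and $x$,
$$\mathrm E[f(r_k)\mid x]=\mu^2\psi\,\big[c_0\,g_{\bar k}(Q_k)+o(1)\big],\qquad c_0=\frac{c_\alpha C_1\sigma_v^5}{4\sqrt\pi\,\Delta^3}. \tag{C.5}$$

*Step 3: The feedback of the leakage is of lower order.* By the mean value theorem,
$$\mu f(t_k)-\mu f(r_k)=\tilde a_k(t_k-r_k)\qquad\text{with }0\le\tilde a_k\le\mu\alpha_1.$$
Hence
$$d_{k+1}=(A_k-\tilde a_ke_{\bar k}e_{\bar k}^T)d_k-\mu f(r_k)e_{\bar k}.$$
Fix a realization of the coefficients. By (A.2) with $r=\nu=0$, every solution of the homogeneous recursion satisfies (A.3) with $F_i=0$. Its transition matrix from $i$ to $k$ therefore has norm at most $\rho_{i,k}^{1/2}$, and
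$$\|d_k\|\le\rho_{0,k}^{1/2}\|d_0\|+\mu\sum_{i<k}\rho_{i+1,k}^{1/2}|f(r_i)|.$$
By (C.1) and (C.4), $\mathrm Ef(r_i)^2\le K\mu^4\psi$. Minkowski's inequality and (A.5) now give
$$\limsup_k\big(\mathrm E\|d_k\|^2\big)^{1/2}\le\frac{K\mu}{\kappa}\,\mu^2\psi^{1/2}\le K\mu^2\psi^{1/2}.$$
Using (C.1), (C.4), and the Cauchy–Schwarz inequality, we conclude that
$$\limsup_k\mathrm E|f(t_k)-f(r_k)|\le K(\mu\psi^{1/2})(\mu^2\psi^{1/2})+K\mu^4\psi\le K\mu^3\psi. \tag{C.6}$$
This is smaller than the scale of (C.5) by a factor $\mu$.

*Step 4: The mean.* Since $\mathrm Ew_k^o=w_*$,
$$\mathrm Ew_k-w_*=\mathrm E[\Phi_{k,0}d_0]-\mu\sum_{i<k}\mathrm E\big[\Phi_{k,i+1}e_{\bar i}f(t_i)\big].$$
The first term vanishes as $k\to\infty$. We make three replacements in the sum. Each error is measured after taking $\limsup_k$, using $\|\Phi_{k,i+1}\|\le\rho_{i+1,k}^{1/2}$ and (A.6).

1. Replace $f(t_i)$ by $f(r_i)$. By (C.6), the error is $O(\mu^3\psi)$.
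2. Condition on $x$, and replace $\mathrm E[f(r_i)\mid x]$ by $\mu^2\psi c_0g_{\bar i}(Q_i)$. By (C.5), the error is $o(\mu^2\psi)$.
3. Replace $Q_i$ by $\Gamma$. Since $g$ is Lipschitz on bounded sets, (C.2) shows that the error is $o(\mu^2\psi)$.

What remains is
$$-\mu^2\psi c_0\sum_j\mathrm E[H_{k,j}]\,e_j\,g_j(\Gamma).$$
A final use of (C.2) gives (15). ∎

## APPENDIX D: PROOF OF THEOREM 3

Put $\bar\nu=\sqrt\mu\,Y$ and $\eta=\sqrt M\,\epsilon$, so that $\|\delta_k\|\le\eta$.

*Sufficiency and part b).* Let $a+b<2$. As in [1], we examine one full cycle of inspections. Apply Lemma 1 with $d=w_i$, $r=0$, and $\nu=\sqrt\mu\,y(i)$, and call the resulting quantities $p_i,s_i,q_i$. Then $w_{i+1}=w_i-s_i+\delta_i$, so that
$$\|w_{i+1}\|^2\le\|w_i-s_i\|^2+2\eta\|w_{i+1}\|.$$
By (A.1) and $2|p_i|\bar\nu\le\omega q_i+\bar\nu^2/\omega$,
$$\|w_{i+1}\|^2\le\|w_i\|^2-\omega q_i+\bar\nu^2/\omega+2\eta\|w_{i+1}\|.$$
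Let all sums below run over $k\le i<k+M$. Put $S=\sum q_i$ and $N=\max_{k\le n\le k+M}\|w_n\|$. Then
$$\|w_{k+M}\|^2\le\|w_k\|^2-\omega S+M\bar\nu^2/\omega+2M\eta N. \tag{D.1}$$

Each tap is inspected exactly once in this window. At any time in the window, it differs from its inspected value by at most the sum of the magnitudes of its increments. Taking norms, and noting that the leakage increments lie in distinct coordinates, we obtain
$$N\le\Big(\sum t_i^2\Big)^{1/2}+\Big(\sum a_i^2t_i^2\Big)^{1/2}+\sqrt b\sum|p_i|+M\eta.$$
By (2), $t_i^2\le C_2^2+a_it_i^2/a$. Also $a_i^2\le4a_i/a$, since $a_i\le a<2$. The Cauchy–Schwarz inequality then gives
$$N\le\sqrt MC_2+M\eta+3\Big(\frac1a\sum a_it_i^2\Big)^{1/2}+\Big(bM\sum p_i^2\Big)^{1/2}\le\sqrt MC_2+M\eta+3\sqrt{\frac{\tau S}{M}}. \tag{D.2}$$

If $N\le B$, then (18) holds. Suppose that $N>B$. Since $\tau>M/2$, we have $N\ge2(\sqrt MC_2+M\eta)$, and (D.2) yields $S\ge MN^2/(36\tau)$. By (19), each of $\bar\nu^2/\omega$ and $2\eta N$ is at most $\omega N^2/(144\tau)$. Thus (D.1) gives
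$$\|w_{k+M}\|^2\le\|w_k\|^2-\frac{\omega M}{72\tau}N^2.$$
Since $N\ge\|w_k\|$, this proves (18), and BIBS stability follows.

*Necessity.* Let $a+b\ge2$ and $Y>0$. Start with every tap larger than $C_2$, and take
$$x_k=\sqrt\beta\,e_{\bar k},\qquad y(k)=-Y\operatorname{sgn}t_k,\qquad\delta_k=0.$$
Each inspection changes the magnitude of the tap from $|t_k|$ to $(a+b-1)|t_k|+\mu\sqrt\beta\,Y$. The weights are therefore unbounded. These regressors are those of a delay line driven by an impulse train, so a shift structure does not enlarge the stability region.

*Part c).* We exhibit five trajectories. Trajectories 2 and 3 are needed only if $Y>0$, and trajectories 4 and 5 only if $\epsilon>0$.

1) Take $x_k=0$ and $\delta_k=0$. Every vector with entries in $(-C_1,C_1)$ is then a fixed point, so $B_*\ge\sqrt MC_1$.

2) Take $w_0=0$, $\delta_k=0$, $y(k)=Y$, and $u_k=\sqrt{a/M}\,e_0$. This is allowed because $a/M\le b$. Tap 0 stays nonnegative, since $a+b\le1$. In each cycle it gains $\sqrt{aM}\,\bar\nu$ and loses at most $2a$ times its maximum over that cycle. The tap is bounded by part b), so its upper limit is at least $\sqrt{aM}\,\bar\nu/(2a)$. Hence
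$$B_*\ge\tfrac12\bar\nu\sqrt{M/a}.$$

3) For $M\ge2$, take the wave (8) with $\delta_k=0$, $y(k)=Y$, and $u_k=\sqrt b\,z_k/\|z_k\|$. By (9), it solves (3) if its amplitude is chosen so that $\bar\nu=\chi N(1-b/2)/\sqrt b$. Hence
$$B_*\ge N\ge\bar\nu\sqrt b\,M/\pi.$$

4) Take $x_k=0$. Let every entry of $\delta_k$ equal $\epsilon$, and let every entry of $w_0$ equal $M\epsilon/a$. Successive inspected values $t,t'$ of a tap satisfy $t'\ge(1-a)t+M\epsilon$, so they are all at least $M\epsilon/a$. For $0\le i<M$, the tap due for inspection in $i$ steps is then at least $M\epsilon/a-i\epsilon\ge(M-i)\epsilon/a$. Summing squares gives
$$B_*\ge\eta M/(\sqrt3\,a).$$

5) Suppose that $bM\ge9$, and let $\vartheta=2\chi^2/b$. Take the wave (8) with $c=\epsilon/\vartheta$, $y(k)=0$, and $\delta_k=\vartheta w_k$, so that $\|\delta_k\|_\infty\le\epsilon$. Put
$$h_k=\vartheta w_k-z_k,\qquad u_k=h_k/(h_k^Tw_k)^{1/2},$$
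where $h_k^Tw_k=(\vartheta+\chi^2/2)N^2>0$. Then $u_ku_k^Tw_k=h_k$, so (3) holds. By (9),
$$\|u_k\|^2=\frac{\vartheta^2+\vartheta\chi^2+\chi^2}{\vartheta+\chi^2/2}\le2\vartheta+\frac{\chi^2}{\vartheta}=\frac{4\chi^2}{b}+\frac b2\le b,$$
where the last step uses $8\pi^2<81\le b^2M^2$. The trajectory is therefore admissible, and
$$B_*\ge N\ge\eta\,bM^2/28.$$

Trajectories 2 and 3 give $\bar\nu\sqrt\tau\le6B_*$. When $M=1$, trajectory 2 suffices, since $b\le1/a$. Trajectories 4 and 5 give $\eta\tau\le30B_*$. When $bM<9$, trajectory 4 suffices, since $\tau\le10M/a$. Adding these two bounds to that of trajectory 1 proves (20). ∎
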